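# Learning with Changing Features in One Pass: Tight Memory Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Search-and-Split method of Dhurandhar, Hanneke and Yang estimates when new features became relevant by fitting one model before a change time and another after it. We determine, up to logarithmic factors, how much memory this takes for least squares with $p$ features when the data are read once and excess risk $\epsilon$ is tolerated. Keeping a Gram matrix for each of about $1/\epsilon$ candidate times uses $p^2/\epsilon$ bits, and we prove that no deterministic algorithm does better. With randomization, the change time requires $p^2+p^{3/2}/\epsilon$ bits, and the time together with both models requires $p^2/\sqrt\epsilon+p^{3/2}/\epsilon$ bits. Each lower bound holds until it reaches the size of the data, even if only one feature is new, and each is matched by an algorithm.

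To our knowledge, the best bounds that follow from earlier work are an upper bound of order $p^2/\epsilon$ and a lower bound of order $p^2$.

## 1 Introduction

A production line may record thousands of measurements on every item, and a retailer may log terabytes of visits. Fitting one linear model to such data does not require keeping them, because a running Gram matrix is enough. The situation is different if some measurements began to matter at an unknown time. Whether a past instant is a good place to split depends on data that have not yet arrived, so something must be remembered about many instants at once.

Dhurandhar, Hanneke and Yang [1] formalized this problem with no assumption on the nature of the change. Their Search-and-Split algorithm (SaS) minimizes the empirical risk of $m$ observations jointly over a change time and two models. Their fast variant (SaSF) examines only about $\sqrt m$ times and loses $O(1/\sqrt m)$ in risk. The natural way to apply this idea in one pass is to save a Gram matrix at each candidate time. We ask how far that can be improved.

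Our contributions are as follows. In Section 3, we state the optimal memory requirements and prove the lower bounds. At the accuracy of SaSF, one Gram matrix per candidate is optimal among deterministic algorithms, and randomization can save a factor of at most $\sqrt p$. In Section 4, we give algorithms that attain the lower bounds. Their main component is a sketch that estimates the least squares cost of every suffix of the stream. It can be smaller than any summary from which the corresponding models can be recovered. We also extend the results to any fixed number of change times. The supplement (Section 6) treats finite precision.

## 2 Related Work

Several methods speed up change point search by fitting fewer models [2, 3] or by updating the fits sequentially [4]. They keep the data available, and their guarantees assume a stochastic model with true change points. We follow [1] in making no such assumption, and the resource we study is memory.

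The closest algorithmic work is that of Guha, Koudas and Shim [5] on streaming histograms. They keep one candidate boundary for each geometric level of the prefix cost. Attaching a Gram matrix to each candidate gives the deterministic upper bound below, which we do not claim as new. Ta and Vu [6] prove an $\Omega(1/\epsilon)$ lower bound for the best split of a regression stump, where the split variable is a feature rather than the arrival time. Like them, we encode a bit in the choice between two adjacent splits.

For a single regression, $\Omega(p^2)$ bits are necessary [7]. Clarkson and Woodruff [8] prove an $\Omega(p^2/\epsilon)$ bound when matrix entries may be updated repeatedly. That bound does not apply when whole observations arrive, since a Gram matrix then suffices. Andoni et al. [9] show that sketching a quadratic form for one query can be cheaper than sketching it for all queries. Our separation between randomized and deterministic algorithms comes from embedding many problems of this kind in one change point problem.

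In the sliding window model, Braverman et al. [10] maintain a $(1\pm\epsilon)$ spectral approximation in $\tilde O(p^2/\epsilon^2)$ space. This gives regression costs in that space, and regression solutions in $\tilde O(p^2/\epsilon)$ space. Proposition 4 improves both bounds, and its bounds are optimal.

Our algorithms borrow several tools:

- time-stamped rank-one summaries [11] and the log-determinant potential [12];
- sign sketches [13] and merge-and-reduce [14];
- the principle that a small correction is cheaper to estimate than the whole quantity [15];
- a finite-dimensional case of triangular factorization in nest algebras [16];
- Neumann series with independent random factors [17].

## 3 Framework and Theoretical Analysis

Let $p=d+k$, where $d$ features are old and $k$ are new. The observations, or *rows*, are pairs $(x_t,Y_t)\in\mathbb R^p\times[-1,1]$ for $t=1,\dots,m$, with $\|x_t\|\le m^2$. For $\beta_1$ supported on the first $d$ coordinates, $\beta_2\in\mathbb R^p$ and $t\in\{0,\dots,m\}$, let

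$$
\mathcal C(\beta_1,\beta_2,t)=\sum_{s\le t}(\langle\beta_1,x_s\rangle-Y_s)^2+\sum_{s>t}(\langle\beta_2,x_s\rangle-Y_s)^2+\|\beta_1\|^2+\|\beta_2\|^2 .
$$

This is the regularized SaS criterion of [1, Section 7] with linear kernels. As in the example given there, the fitted values are not truncated. Our upper bounds allow any polynomial bound on $\|x_t\|$, so by rescaling they cover polynomially small ridge penalties. Our lower bounds also hold with no penalty.

A triple is *$\epsilon$-optimal* if its cost is at most $\min\mathcal C+\epsilon m$. A time is $\epsilon$-optimal if it belongs to such a triple. For deterministic responses the empirical risk equals the risk $R^*$ of [1], so the lower bounds apply to excess risk as well.

A *one-pass algorithm* knows $m,d,k,\epsilon$ and reads the rows in order. Its *memory* is the largest number of bits that it carries from one row to the next. A randomized algorithm must succeed with probability $2/3$ on every stream. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log m$.

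**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Suppose $C\log m\le p\le m/C$ and $1/m\le\epsilon\le1/C$. For every $0\le d\le p$, the least memory with which a one-pass algorithm can produce an $\epsilon$-optimal output is as follows.*

| Algorithm | Output | Memory in bits |
|---|---|---|
| randomized | time | $\tilde\Theta(\min\{mp,\ p^2+p^{3/2}/\epsilon\})$ |
| randomized | triple | $\tilde\Theta(\min\{mp,\ p^2/\sqrt\epsilon+p^{3/2}/\epsilon\})$ |
| deterministic | time or triple | $\tilde\Theta(\min\{mp,\ p^2/\epsilon\})$ |

*The lower bounds hold without any logarithmic loss.*

We prove the lower bounds here and the upper bounds in Section 4. In each lower bound, Alice runs the algorithm on the beginning of a stream and sends its state to Bob, who supplies the rest.

We use the standard *indexing bound*, a consequence of Fano's inequality. Suppose Alice has $N$ independent uniform bits and Bob has an independent uniform position. If Bob can guess the bit at his position with probability $0.55$, then Alice's message has $\Omega(N)$ bits, even with shared randomness.

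The following lemma turns a comparison of quadratic forms into a choice of change time.

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds. Let $1/m\le\epsilon\le1/150$, and let $G\le m/(5p)$ be a positive integer. Alice holds symmetric matrices $W_1,\dots,W_G$ of order $p-1$ and operator norm at most one. Bob holds a unit vector $v$ and a subspace $E\perp v$ on which every form $g^\top W_i g$ vanishes. With $\Pi_E$ the projection onto $E$, put*

$$
\theta_i=\frac{G+i}{8iG}\in\Big[\frac1{4G},\frac14\Big],\qquad b_i=\Pi_EW_iv,\qquad \omega_i=v^\top W_iv-\theta_i\|b_i\|^2 .
$$

*Then Alice can write the first $m-p$ rows of a stream, and Bob the last $p$, so that:*

*(a) every $\epsilon$-optimal time determines an index $i$ with $\omega_i\le\min_j\omega_j+C_0\epsilon G$, by a rule depending only on $m,p,G$;*

*(b) from an $\epsilon$-optimal triple, Bob can also compute $\hat b$ with $\|\hat b-b_i\|^2\le C_0\epsilon G^2$.*

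*Proof.* Let $n=\lfloor m/(5G)\rfloor\ge m/(10G)$, and define

$$
N_i=(G+i)n,\qquad D_i=\frac{iN_i}{G},\qquad c_i=\frac{N_i^2}{8GN_0}.
$$

For $1\le i\le G$ we have $N_i+D_i=N_i^2/N_0$, $\;c_i=\theta_iD_i\in[n/8,n/2]$ and $D_i-D_{i-1}\ge n$. Set $\Sigma_0=0$ and $\Sigma_i=D_iI+c_iW_i$. Then $\Sigma_i-\Sigma_{i-1}\succeq0$.

The stream uses three kinds of block.

- *Signal block $i$* consists of copies of the row $(e_1,1)$. There are $N_1$ copies for $i=1$ and $n$ copies otherwise.
- *Data block $i$* has $p-1$ rows with response zero and first feature zero. Its other features have Gram matrix $\Sigma_i-\Sigma_{i-1}$.
- The *constraint block* for a subspace $V$ consists of the $p$ rows $(m^2\Pi_{V^\perp}e_j,0)$. Its loss is $m^4\operatorname{dist}(\beta,V)^2$.

Alice writes the constraint block for $\{0\}$. Then, for $i=G,G-1,\dots,1$, she writes signal block $i$ followed by data block $i$. She pads with zero rows. Bob writes the constraint block for

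$$
V=\{(\alpha,\alpha v+g):\alpha\in\mathbb R,\ g\in E\}.
$$

The blocks use at most $3Gp+2Gn\le m$ rows.

Completing the square gives

$$
(\alpha v+g)^\top\Sigma_i(\alpha v+g)=\alpha^2(D_i+c_i\omega_i)+D_i\|g+\alpha\theta_ib_i\|^2. \tag{1}
$$

In particular $D_i+c_i\omega_i\ge0$. Define

$$
\gamma_i=\frac{N_i^2}{N_i+D_i+c_i\omega_i}=\frac{N_0}{1+\omega_i/(8G)},\qquad \gamma^*=\max_i\gamma_i\ge\frac89N_0 .
$$

Split immediately before signal block $j$. Take $\beta_1=0$ and $\beta_2=\alpha(1,v-\theta_jb_j)$ with $\alpha=N_j/(N_j+D_j+c_j\omega_j)\le1$. The loss is $N_G-\gamma_j$ and the penalty is at most $3$. Hence $\min\mathcal C\le N_G-\gamma^*+3$.

Now take any $\epsilon$-optimal triple. Its cost is at most $2m$. If its first segment contains a signal row, that segment contains all of Alice's constraint block. The same holds for the second segment and Bob's block.

Any collection of signal and data rows has design matrix $X$ with $\|X\|^2\le m$. If $y$ is its response vector and $\beta'$ is the projection of $\beta$ onto a constraint subspace, the Cauchy–Schwarz inequality gives

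$$
\|X\beta'-y\|^2\le(1+m^{-3})\big(\|X\beta-y\|^2+m^4\|\beta-\beta'\|^2\big). \tag{2}
$$

In each segment that contains a signal row, we therefore project the coefficient vector, onto $\{0\}$ in the first segment and onto $V$ in the second. The loss of these segments on signal and data rows is then at most

$$
N_G-\gamma^*+\epsilon m+4\le N_G-\gamma^*+5\epsilon m.
$$

Note that $5\epsilon m\le N_0/3$.

Let $N$ be the number of signal rows in the second segment. If $N=0$ the loss is $N_G$, a contradiction. Let $i\ge1$ be the least index with $N\le N_i$. This is the rule in (a). The second segment contains data blocks $1,\dots,i$. Write its projected coefficient vector as $(\alpha,\alpha v+g)$. The signal rows contribute $N_G-N+N(1-\alpha)^2$, so (1) yields

$$
\gamma^*-\big[2N\alpha-(N+D_i+c_i\omega_i)\alpha^2\big]+D_i\|g+\alpha\theta_ib_i\|^2\le5\epsilon m. \tag{3}
$$

The bracket is at most $N^2/(N+D_i+c_i\omega_i)\le\gamma_i$. Thus $\gamma^*-\gamma_i\le5\epsilon m$. All the $\omega_j$ lie in $[-5/4,1]$, where the derivative of $\omega\mapsto N_0/(1+\omega/(8G))$ is at most $-n/11$. This proves (a).

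By (3) the bracket is at least $N_0/2$. It is also at most $2N\alpha$, and $N\le2N_0$, so $\alpha\ge1/8$. Let $\hat b=-g/(\alpha\theta_i)$. Then (3) gives $\alpha^2D_i\theta_i^2\|\hat b-b_i\|^2\le5\epsilon m$. Since $D_i\theta_i^2=c_i\theta_i\ge m/(320G^2)$, part (b) follows. ∎

*Proof of the lower bounds in Theorem 1.* Let $r=\lfloor(p-1)/3\rfloor$. Since $p\ge C\log m$, normalized random sign vectors provide unit vectors $u_1,\dots,u_m\in\mathbb R^r$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$.

Call $S\in\{\pm1\}^{r\times r}$ *admissible* if $\|S\|\le10\sqrt r$. By Hoeffding's inequality over a pair of $1/4$-nets of the sphere, a uniform $S$ fails to be admissible with probability at most $81^re^{-12.5r}\le e^{-8r}$. Hence up to $m$ independent uniform matrices are all admissible with probability at least $0.99$. For admissible $S$, define

$$
W(j,S)=(-u_ju_j^\top)\ \oplus\ \frac1{10\sqrt r}\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},
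$$

padded with zeros to order $p-1$. Its norm is at most one.

**(i) Randomized algorithms that output a time.** Let $G$ be even. Alice holds independent uniform matrices $S_1,\dots,S_{G/2}$ and sets $W_{2j-1}=W(j,S_j)$ and $W_{2j}=W(j,-S_j)$. Bob takes $E=\{0\}$ and

$$
v=(u_j/\sqrt2,\ e_a/2,\ f/2)
$$

for indices $j,a$ and a unit vector $f\in\mathbb R^r$. The two values of $\omega$ in pair $j'$ are

$$
-\tfrac12\langle u_{j'},u_j\rangle^2\pm\frac{e_a^\top S_{j'}f}{20\sqrt r}.
$$

The second term is at most $1/20$ in absolute value. So every value outside pair $j$ exceeds the minimum by more than $1/4$. By Lemma 2(a), an $\epsilon$-optimal time reveals the sign of $e_a^\top S_jf$ whenever

$$
C_0\epsilon G<\frac{|e_a^\top S_jf|}{10\sqrt r}. \tag{4}
$$

Taking $f=e_b$, Bob learns any chosen entry of any $S_j$, provided $C_0\epsilon G<1/(10\sqrt r)$. The indexing bound gives memory $\Omega(Gr^2)$. With the largest permitted $G$, this is $\Omega(\min\{mp,p^{3/2}/\epsilon\})$. If $G=2$ is not permitted, then $p^{3/2}/\epsilon=O(p^2)$, and (iv) below gives the same conclusion.

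**(ii) Deterministic algorithms.** A Hamming ball of radius $r^2/4$ contains at most a fraction $e^{-r^2/8}$ of all sign matrices. Greedy selection therefore gives a family $\mathcal S$ of at least $\frac12e^{r^2/8}$ admissible matrices, any two of which differ in at least $r^2/4$ entries. Use the construction in (i) with all $S_j\in\mathcal S$ and $C_0\epsilon G<1/20$.

Suppose two inputs of Alice have $S_j\ne S_j'$. In some row $a$, these matrices differ in $h\ge r/4$ positions. Let $f$ be the normalized difference of the two rows. Then $e_a^\top S_jf=\sqrt h$ and $e_a^\top S_j'f=-\sqrt h$.

Condition (4) holds for both inputs. With this continuation by Bob, no time is $\epsilon$-optimal for both, so they must leave the algorithm in different states. The memory is therefore at least $(G/2)\log_2|\mathcal S|$. With the largest permitted $G$, this is $\Omega(\min\{mp,p^2/\epsilon\})$.

**(iii) Randomized algorithms that output a triple.** Alice sets $W_i=W(i,S_i)$ for independent uniform $S_1,\dots,S_G$. Bob takes $v=(u_j,e_a,0)/\sqrt2$ and lets $E$ be the third block of $r$ coordinates. Then

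$$
b_i=\frac{S_i^\top e_a}{10\sqrt{2r}},\qquad \omega_i=-\tfrac12\langle u_i,u_j\rangle^2-\frac{\theta_i}{200}.
$$

Suppose $C_0\epsilon G^2\le1/2000$. Lemma 2(a) forces $i=j$, and part (b) gives $\|\hat b-b_j\|^2\le1/2000$. Each coordinate of $\hat b$ with the wrong sign contributes at least $1/(200r)$ to this error. So Bob recovers nine tenths of row $a$ of $S_j$.

He thus guesses a uniformly chosen entry with probability at least $0.9(2/3-0.01)>0.55$. The memory is $\Omega(Gr^2)$, which for the largest permitted $G$ is $\Omega(\min\{mp,p^2/\sqrt\epsilon\})$.

**(iv) The term $p^2$.** This is a direct indexing reduction, in the spirit of the rank lower bound in [8]. Write the first $2r+2$ coefficients as $(\alpha,\alpha',f,g)$, and let $n=\lfloor m/4\rfloor$. Alice holds a sign matrix $S$ and writes, in order:

1. the constraint block for $\{0\}$;
2. $2n$ copies of $(e_1,1)$;
3. a *separator* row $(m^2e_2,0)$;
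4. $n$ copies of $(e_2,1)$;
5. rows with response zero and total loss $m^3\|g-S^\top f\|^2$.

Bob appends rows with response zero and total loss $m^3(\|f-\alpha e_a\|^2+(g_b-\alpha)^2)$, and pads with zero rows. All feature vectors have norm at most $m^2$.

By (2), every split after the separator costs at least $2n-1$. Splitting immediately after it, with $\beta_1=0$ and $\beta_2=e_2$, costs $2n+1$.

If $S_{ab}=1$, splitting after item 1 with $\beta_1=0$ and $\beta_2=(1,0,e_a,S^\top e_a)$ costs $n+r+2$. If $S_{ab}=-1$, consider a triple of cost at most $2m$ that splits before the separator. Its second model satisfies

$$
\alpha'=O(1/m),\qquad g_b=\alpha+O(1/m),\qquad g_b=-\alpha+O(\sqrt r/m).
$$

Thus $\alpha=O(\sqrt r/m)$. Together with (2) for the first segment, this shows that the cost is at least $3n-O(\sqrt r)$.

For large $C$, an $\epsilon$-optimal time therefore precedes the separator exactly when $S_{ab}=1$. The indexing bound gives memory $\Omega(p^2)$.

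Parts (i) and (iv) prove the first line of the table, parts (i) and (iii) the second, and part (ii) the third. ∎

**Application to Added Features:** The loss from the grid in SaSF corresponds to $\epsilon=m^{-1/2}$. Theorem 1 then reads as follows.

**Corollary 3.** *Let $C\log m\le p\le m/C$. Finding an $m^{-1/2}$-optimal change time in one pass takes $\tilde\Theta(\min\{mp,p^2\sqrt m\})$ bits deterministically, and $\tilde\Theta(p^{3/2}\sqrt m)$ bits with randomization. This holds even when $k=1$.*

Once there are $\sqrt m$ features, a deterministic algorithm can therefore do essentially no better than storing the data. Also, the memory is governed by the total number of features, however few of them are new.

## 4 Efficient Version (Sketched SaS)

Let $q=p+1$ and $a_t=(x_t,Y_t)\in\mathbb R^q$. Define

$$
M_{s,n}=I+\sum_{t=s}^na_ta_t^\top,\qquad \operatorname{cost}(s,n)=\min_{v:\,v_q=-1}v^\top M_{s,n}v=\frac1{e_q^\top M_{s,n}^{-1}e_q}.
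$$

Thus $\operatorname{cost}(s,n)$ is one plus the optimal ridge cost on $[s,n]$. It lies in $[1,m+1]$ and equals one for an empty interval. We write $\|v\|_M^2=v^\top Mv$.

**Proposition 4.** *Let $p\le m$ and $m^{-2}\le\epsilon\le1/2$. There are one-pass summaries that answer the following queries at every time $n$, for every $s\le n$.*

*(a) A deterministic summary of $\tilde O(p^2/\sqrt\epsilon)$ bits returns $v$ with $v_q=-1$ and $v^\top M_{s,n}v\le(1+\epsilon)\operatorname{cost}(s,n)$.*

*(b) A randomized summary of $\tilde O(p^2+p^{3/2}/\epsilon)$ bits returns $\operatorname{cost}(s,n)$ within a factor $1\pm\epsilon$. With probability $1-1/m$, all its answers have this accuracy.*

We combine these summaries with the candidate times of [5].

> **Sketched SaS.** Maintain the running Gram matrix. At each time $t\ge0$, compute $\operatorname{cost}_1(t)$, the cost of $[1,t]$ using only the old features. For each bin $[(1+\epsilon)^j,(1+\epsilon)^{j+1})$, keep the latest $t$ whose cost falls in that bin, together with its cost and model. At the end, choose the kept $t$ that minimizes $\operatorname{cost}_1(t)$ plus the estimate of $\operatorname{cost}(t+1,m)$ from summary (b). If models are required, obtain the second one from summary (a).

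*Proof of the upper bounds in Theorem 1.* There are $O(\epsilon^{-1}\log m)$ candidates, which occupy $\tilde O(p/\epsilon)$ bits. Let $t^*$ be optimal, and let $t'\ge t^*$ be the candidate in its bin. Then

$$
\operatorname{cost}_1(t')\le(1+\epsilon)\operatorname{cost}_1(t^*),\qquad \operatorname{cost}(t'+1,m)\le\operatorname{cost}(t^*+1,m).
$$

By Proposition 4, the output satisfies $\mathcal C+2\le(1+O(\epsilon))(\min\mathcal C+2)$. Since $\min\mathcal C\le m$, rescaling $\epsilon$ by a constant gives the two randomized bounds.

For the deterministic bound, store the prefix Gram matrix with each candidate and subtract it from the final one. For the bound $\tilde O(mp)$, store the rounded data. ∎

We prove Proposition 4 in exact arithmetic, counting stored numbers. Section 6 converts these counts to bits. The plan is to store the important directions of each dyadic interval explicitly and to put everything else into one shared sketch.

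Let $L=\lfloor\log_2m\rfloor+1$ be the number of dyadic levels. A dyadic interval is *complete* once all its rows have arrived. At time $n$, at most $L$ maximal complete intervals partition $[1,n]$. Also, each $[s,n]$ has a fixed partition $\mathcal J(s,n)$ into at most $2L$ complete intervals.

**Lemma 5.** *For $0<\kappa\le1/4$, a deterministic summary of $\tilde O(q^2/\kappa)$ numbers returns, for each query $(s,n)$, a matrix $\tilde M$ such that*

$$
M_{s,n}=\tilde M+R,\qquad 0\preceq R\preceq\kappa M_{s,n}.
$$

*Proof.* Put $\kappa'=\kappa/(2L^2)$. Each complete interval $J$ has a matrix $H_J\succeq0$, stored as a list of rows with that Gram matrix. Empty lists take no space. When $J$ becomes complete we set $H_J=\sum_{t\in J}a_ta_t^\top$, using one running sum per level.

Whenever an interval $F$ becomes complete, we *process* it, taking shorter intervals first. For each level, list the dyadic subintervals $J_1,\dots,J_h$ of $F$ at that level from left to right. Using the current matrices, set

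$$
P_i=I+\sum_{j\ge i}H_{J_j},\qquad P_i^{-1/2}H_{J_i}P_i^{-1/2}=\sum_{l=1}^q\mu_lf_lf_l^\top,
$$

where the second expression is an eigendecomposition. The rows $\sqrt{\mu_l}\,P_i^{1/2}f_l$ have Gram matrix $H_{J_i}$. Keep those with $\mu_l>\kappa'$ as the new list for $J_i$, and *release* the others.

Put $P_{h+1}=I$. Since $1-x\le-\ln x$,

$$
\sum_i\operatorname{tr}(P_i^{-1}H_{J_i})\le\sum_i\ln\frac{\det P_i}{\det P_{i+1}}=\ln\det P_1=O(q\log m).
$$

So $O(q\log m/\kappa')$ rows are kept at each level of $F$. Every complete interval was last updated when the maximal complete interval containing it was processed. This gives the space bound.

Return $\tilde M=I+\sum_{J\in\mathcal J(s,n)}H_J$. Then $R$ is the Gram matrix of all rows released from the intervals in $\mathcal J(s,n)$. One release from such an interval has Gram matrix at most $\kappa'P_i\preceq\kappa'M_{s,n}$. There are at most $2L$ intervals, each with at most $L$ releases. ∎

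A linear sketch of the released rows would have errors proportional to the whole past, which may be far larger than $M_{s,n}$. The next lemma lets us remove the past, up to a logarithmic factor, after $s$ is revealed.

A *stamped matrix* $A$ has a time in $\{1,\dots,m\}$ attached to each row. Let $A_{\ge s}$ be $A$ with the rows stamped before $s$ set to zero, and let $\Gamma_A(s)=A_{\ge s}^\top A_{\ge s}$. A factorization $A=UB$ is *causal* if each row of $A$ uses only rows of $B$ with equal or later stamps. In that case $UB_{\ge s}$ agrees with $A$ on all rows stamped $s$ or later.

**Lemma 6.** *Let $A$ be a stamped matrix with $q$ columns and $\|A\|\le m^{O(1)}$, and let $\delta=1/(2m)$. There is a causal factorization $A=UB$ in which $\|U\|\le1$, $B$ has $\tilde O(q)$ rows, and for all $s$,*

$$
\Gamma_A(s)+\delta I\preceq\Gamma_B(s)\preceq(1+1/L)(\Gamma_A(s)+\delta I). \tag{5}
$$

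*Proof.* Begin with the rows $\sqrt\delta\,e_j$, $j\le q$, stamped $m$. Let $P$ denote the Gram matrix of the rows chosen so far. For $s=m,\dots,1$, consider the remainder $\Delta=\Gamma_A(s)+\delta I-P$. While $P^{-1/2}\Delta P^{-1/2}$ has a unit eigenvector $f$ with eigenvalue $\mu>1/L$, add the row $\sqrt\mu\,P^{1/2}f$ with stamp $s$.

Each addition preserves $\Delta\succeq0$ and multiplies $\det P$ by $1+\mu$. Hence $O(Lq\log m)$ rows are added. At the end of stage $s$,

$$
P\preceq\Gamma_A(s)+\delta I\preceq(1+1/L)P.
$$

Multiplying all chosen rows by $\sqrt{1+1/L}$ gives a matrix $B$ that satisfies (5).

We build $U$ one row at a time, in decreasing order of stamps. Let the next row of $A$ be $a^\top$, with stamp $s$, and let $B'$ consist of the rows of $B$ stamped at least $s$. By induction, the rows already treated form a matrix $A'=U'B'$ with $\|U'\|\le1$. Put $D=(I-U'^\top U')^{1/2}$. Then

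$$
(DB')^\top(DB')=\Gamma_B(s)-A'^\top A'\succeq aa^\top .
$$

Thus $a^\top=z^\top DB'$ for some $z$ with $\|z\|\le1$. Append the row $z^\top D$ to $U'$. The norm remains at most one, because $U'^\top U'+Dzz^\top D\preceq I$. ∎

**Lemma 7.** *Let $m^{-O(1)}\le\sigma\le1/(4\sqrt q)$, and run Lemma 5 with $\kappa=\sigma\sqrt q$. With $\tilde O(q^{3/2}/\sigma)$ numbers in total, we can also return a random matrix $\hat R$ such that, for $M=M_{s,n}$ and all fixed $u,v$,*

$$
\mathbb E\hat R=R,\qquad \operatorname{Var}(u^\top\hat Rv)\le\sigma^2\|u\|_M^2\|v\|_M^2 .
$$

*Proof.* Label the $l$th row released from $J$ while processing $F$ by $(J,F,l)$, and stamp it with $\min J$. Unused labels correspond to zero rows. Let $w=\lceil20L^2\sqrt q/\sigma\rceil$. Take two independent sign matrices $\Xi,\Xi'$, each with $w$ rows, one column per label, and four-wise independent uniform entries. Their seeds take $O(\log m)$ bits.

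Let $A_F$ consist of the rows released while processing $F$ or its subintervals. We define a causal factorization $A_F=U_FB_F$ recursively. If $F$ has halves $F_1,F_2$, apply Lemma 6 to the stack of $B_{F_1}$, $B_{F_2}$ and the newly released rows. This gives $B_F$ and a contraction $U$, and we put

$$
U_F=\operatorname{diag}(U_{F_1},U_{F_2},I)\,U.
$$

For a singleton $F$, only the newly released rows are present. Each $U_F$ is a contraction and does not depend on $\Xi,\Xi'$. For $|F|=2^h$, induction on (5) gives

$$
\Gamma_{B_F}(s)\preceq(1+1/L)^{h+1}\big(\Gamma_{A_F}(s)+(2|F|-1)\delta I\big). \tag{6}
$$

We never store $U_F$. For each maximal complete $F$ we store only $B_F$, $\Xi U_F$ and $\Xi'U_F$, where the products use the columns with the relevant labels. The recursion for $U_F$ updates these products. They occupy $\tilde O(q^2+qw)=\tilde O(q^{3/2}/\sigma)$ numbers, as does the summary of Lemma 5.

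Given a query $(s,n)$, stack the factorizations of the maximal complete intervals to get $A=UB$. Put $\tilde A=UB_{\ge s}$. We can compute $\Xi\tilde A$ and $\Xi'\tilde A$ from what is stored. Rows of $A$ stamped at least $s$ come from intervals inside $[s,n]$, and the intervals at each level are disjoint. So $\Gamma_A(s)\preceq L(M-I)$, and (6) implies

$$
\tilde A^\top\tilde A\preceq\Gamma_B(s)\preceq3LM. \tag{7}
$$

Let $T$ be the set of labels with $J\in\mathcal J(s,n)$. Then $|T|\le2L^2q$ and $A_T^\top A_T=R$, where the subscript selects the rows labelled by $T$. By causality, $\tilde A_T=A_T$. Writing $\Xi_T$ for the columns labelled by $T$, we return

$$
\hat R=\Big(\tfrac1w\Xi_T^\top\Xi\tilde A\Big)^\top\Big(\tfrac1w\Xi_T'^\top\Xi'\tilde A\Big).
$$

For fixed vectors $f,z$, four-wise independence shows that $w^{-1}\langle\Xi f,\Xi z\rangle$ has mean $\langle f,z\rangle$ and variance at most $2\|f\|^2\|z\|^2/w$. Normalize $\|u\|_M=\|v\|_M=1$. Then

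$$
u^\top\hat Rv=\langle A_Tu+\xi,\ A_Tv+\xi'\rangle,
$$

where $\xi,\xi'\in\mathbb R^T$ are independent and centered. By (7), each has covariance at most $(6L/w)I$. This proves unbiasedness.

The three error terms in the inner product are uncorrelated, and $\|A_Tu\|^2,\|A_Tv\|^2\le\kappa$. The variance is therefore at most

$$
\frac{12L\kappa}{w}+\frac{36L^2|T|}{w^2}\le0.6\sigma^2+0.18\sigma^2<\sigma^2. \qquad∎
$$

*Proof of Proposition 4.* (a) Use Lemma 5 with $\kappa=\sqrt\epsilon/4$. Let $v$ and $v^*$ minimize the forms of $\tilde M$ and $M=M_{s,n}$, respectively, subject to last coordinate $-1$. The first-order conditions are $(v-v^*)^\top\tilde Mv=0$ and $(v-v^*)^\top Mv^*=0$. Hence

$$
(1-\kappa)\|v-v^*\|_M^2\le\|v-v^*\|_{\tilde M}^2=(v-v^*)^\top Rv^*\le\kappa\|v-v^*\|_M\|v^*\|_M .
$$

It follows that $\|v\|_M^2=\|v^*\|_M^2+\|v-v^*\|_M^2\le(1+2\kappa^2)\operatorname{cost}(s,n)$.

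(b) We estimate $e_q^\top M^{-1}e_q$ directly, without computing an accurate model. Use Lemma 7 with $\sigma=\min\{\epsilon/40,1/(4\sqrt q)\}$. Put

$$
Q=\tilde M^{-1/2}R\tilde M^{-1/2},\qquad b=\tilde M^{-1/2}e_q.
$$

Since $\kappa\le1/4$, we have $M\preceq\frac43\tilde M$ and $\|Q\|\le1/3$. Thus

$$
e_q^\top M^{-1}e_q=\sum_{j\ge0}(-1)^jb^\top Q^jb\ \ge\ \tfrac34\|b\|^2 .
$$

Keep $N=\lceil\log_3(1/\sigma)\rceil$ independent sketches. They give independent unbiased estimates $\hat Q_i$ of $Q$, with $\operatorname{Var}(u^\top\hat Q_iv)\le\frac{16}9\sigma^2\|u\|^2\|v\|^2$. Summing this over an orthonormal basis of vectors $u$ gives

$$
\mathbb E\|\hat Q_iv\|^2\le\big(\tfrac19+\tfrac{16}9q\sigma^2\big)\|v\|^2\le\tfrac14\|v\|^2 .
$$

Our estimate is $\sum_{j=0}^N(-1)^jb^\top\hat Q_1\cdots\hat Q_jb$. To bound its error, write

$$
b^\top(\hat Q_1\cdots\hat Q_j-Q^j)b=\sum_{i=1}^jb^\top Q^{i-1}(\hat Q_i-Q)\hat Q_{i+1}\cdots\hat Q_jb .
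$$

By independence, each summand has $L^2$ norm at most $\frac43\sigma2^{1-j}\|b\|^2$. Summing over $i$ and $j$ gives at most $\frac{16}3\sigma\|b\|^2$. The omitted tail of the series is at most $\sigma\|b\|^2/2$. The relative $L^2$ error is therefore below $8\sigma$, and with probability at least $3/4$ the relative error is at most $16\sigma\le0.4\epsilon$.

Take the median of $O(\log m)$ independent repetitions and return its reciprocal. A union bound covers all pairs $(s,n)$. The space is $\tilde O(q^{3/2}/\sigma)=\tilde O(p^2+p^{3/2}/\epsilon)$. ∎

**Remarks on Suffix Queries:** In the range of Theorem 1, both parts of Proposition 4 are optimal up to logarithms, until they reach $mp$. In reduction (iii), Bob knows which suffix to ask about, and a model for it completes an $O(\epsilon)$-optimal triple. In reductions (i) and (iv), he can decide his bit from the costs of at most two known suffixes. In particular, when $p\ge\epsilon^{-2}$ and $m\ge p/\sqrt\epsilon$, the costs of all suffixes take $\tilde\Theta(p^2)$ bits, while their models take $\tilde\Theta(p^2/\sqrt\epsilon)$.

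**Remarks on Multiple Change Times:** Theorem 1 holds for every fixed number $K$ of change times, with constants depending on $K$. Here the $K+1$ models use nested nonempty sets of features, and the last uses all $p$.

For the upper bounds, keep the summaries for each feature set. Let $\hat F_1(n)=\operatorname{cost}_1(n)$. For $j\ge2$, let $\hat F_j(n)$ be the minimum, over kept candidates $t\le n$, of $\hat F_{j-1}(t)$ plus the estimated cost of $[t+1,n]$ in class $j$. For each $j$ and each geometric bin, keep the latest time at which $\hat F_j$ fell in that bin, together with its solution. Replacing an optimal boundary by the kept time in its bin can only shorten the next segment. Each stage therefore loses a factor $1+O(\epsilon)$, as before. The deterministic algorithm again stores a Gram matrix with every candidate.

For the lower bounds, reserve a feature common to all classes. Take a hard stream of length $m'=\lfloor m/(2K+1)\rfloor$ on the other features. Precede it with $K$ runs of length $2m'$, on which the reserved feature is one and the other features are zero. Let the response alternate between $+1$ and $-1$ from run to run, and pad the end with zero rows. The optimal cost increases by at most $K$.

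The $K-1$ windows of length $2m'$ centered at the sign changes are disjoint, and leaving any of them unsplit costs at least $2m'$. An $\epsilon$-optimal solution therefore spends $K-1$ change times on these windows. Its last time and last two models, restricted to the hard stream, are $O_K(\epsilon)$-optimal for that stream.

## 5 Discussion

With two passes, $\tilde O(p^2)$ bits suffice for one change time. The first pass computes the total Gram matrix, and the second evaluates every split. Theorem 1 thus measures the price of being unable to reread the data. For locating the change with randomization, that price is only logarithmic as long as $\epsilon\ge p^{-1/2}$, and it grows in proportion to $1/\epsilon$ below this threshold.

The results are worst-case statements. The hard streams have polynomially large condition numbers, and less memory may suffice when the covariates are stationary. We count the state carried between observations, and we have not optimized the logarithmic factors or the update time. The optimal dependence on a growing number of change times remains open, as does the case of fewer than logarithmically many features.

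## 6 Supplement: Finite Precision

All numbers stored in Section 4 have magnitude $m^{O(1)}$. Round the input rows and all stored quantities to multiples of $\eta=2^{-\lceil\log_2m\rceil^3}$. Running Gram matrices of the rounded input can be kept exactly at twice this precision. Each number then takes $O(\log^3m)$ bits. We check that the errors are negligible.

Rounding the input changes each $M_{s,n}$ by $m^{O(1)}\eta$ in norm. In Lemma 5, every decomposition is applied to the rows as currently stored. Rounding errors therefore add up without being amplified, and the identity and inequalities of that lemma hold with additive error $m^{O(1)}\eta$. Since $M_{s,n}\succeq I$, this is also a bound on the relative error.

In Lemma 6, round $B$ before constructing $U$. The slack $\delta I$ in (5) preserves $\Gamma_B(s)\succeq\Gamma_A(s)$, which is all that the construction uses. So the factorization remains exact, causal and independent of the random signs.

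The stored products $\Xi U_F$ are subsequently only concatenated and multiplied by contractions. Their accumulated rounding error is thus $m^{O(1)}\eta$, and so is the resulting error in each $\hat Q_i$. The final estimate multiplies $O(\log m)$ matrices of norm $m^{O(1)}$, so its error is at most $m^{O(\log m)}\eta$. This is smaller than every fixed inverse power of $m$ and is absorbed by the slack in the constants above.
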